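# The Large-Step Rule G for Primal-Dual Interior Point Algorithms Is Not Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rule G of Kojima, Megiddo and Mizuno accepts different primal and dual step lengths, each at most a fraction $\theta^*$ of the way to the boundary, if they multiply the duality gap by at most $1-\bar\omega$. Otherwise it takes a safeguarded common step. The rule is known to converge globally for linear programming. We show that it reaches relative accuracy $\epsilon$ in $\mathrm{poly}(n)(\epsilon^{-\kappa}+\log(1/\epsilon))$ iterations, where
$$\kappa=\max\{0,\ \log(1-\theta^*)/\log(1-\bar\omega)-1\},$$
provided that the centering parameter $\beta$ and the initial centrality are at least inverse polynomial in $n$. Our main result is that this exponent cannot be lowered when $\beta$ is constant and $\bar\omega<\theta^*(1-\beta)$, or when $\beta=1/n$ and $\bar\omega<\theta^*$. In these cases the rule needs $2^{\Omega(n^{1/32})}$ iterations on some problems of polynomial input size. For constant $\beta$, a small change in the safeguard restores the $O(nL)$ iteration bound while retaining different step lengths.

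**Key words:** Linear Program, Interior Point Method, Step Length Rule, Lower Bound

## 1. Introduction

We work with the dual pair of linear programs
$$\text{(P)}\ \ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad \text{(D)}\ \ \max\{b^Ty: A^Ty+z=c,\ z\ge0\},$$
where $A$ has $n$ columns and full row rank. Let $S_{++}$ be the set of feasible triples $(x,y,z)$ with $x,z>0$. At such a point put
$$f=x^Tz/n,\qquad \pi=\min_j x_jz_j/f .$$
Then $nf$ is the duality gap, and $\pi\in(0,1]$ equals 1 exactly on the central trajectory.

Primal-dual algorithms [5; 9] choose $\beta\in[0,1)$ and solve
$$Z\Delta x+X\Delta z=\beta fe-Xz,\qquad A\Delta x=0,\qquad A^T\Delta y+\Delta z=0, \tag{1}$$
where $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$ and $e$ is the vector of ones. They then add $\alpha_p\Delta x$ to $x$ and $\alpha_d(\Delta y,\Delta z)$ to $(y,z)$. Let $\hat\alpha_p$ and $\hat\alpha_d$ be the step lengths that reach the primal and dual boundaries, and let $\hat\alpha$ be their minimum.

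Polynomial bounds usually rest on a neighborhood of the central trajectory, as in [10], or on a potential function. The implementation of McShane, Monma and Shanno [8] uses neither. It takes a fixed fraction of $\hat\alpha_p$ and of $\hat\alpha_d$. Kojima, Megiddo and Mizuno [4] introduced *Rule G* to give such steps a convergence guarantee. Fix constants
$$0<\bar\beta<1,\qquad 0<\bar\omega<1,\qquad 0<\bar\theta\le\theta^*<1,\qquad \alpha^*>0 .$$
Each iteration uses some $\beta\le\bar\beta$ and makes one of two moves. We call the first a *long step*:
$$0\le\alpha_p\le\theta^*\hat\alpha_p,\qquad 0\le\alpha_d\le\theta^*\hat\alpha_d,\qquad f^{k+1}\le(1-\bar\omega)f^k. \tag{2}$$
We call the second a *guarded step*:
$$\alpha_p=\alpha_d=\theta\hat\alpha\min\{1,\hat\alpha/\alpha^*\},\qquad \bar\theta\le\theta\le\theta^*. \tag{3}$$

By *Algorithm G* we mean the following deterministic instance. It keeps $\beta$ fixed and takes $\alpha_p=\theta^*\hat\alpha_p$ and $\alpha_d=\theta^*\hat\alpha_d$ whenever these are finite and satisfy (2). Otherwise it uses (3) with $\theta=\theta^*$. The illustration of Rule G in [4] is this algorithm with $\beta=1/n$, $\theta^*=0.9995$ and $\bar\omega=\alpha^*=10^{-4}$.

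It is proved in [4] that the gap tends to zero under Rule G, but no iteration bound is given. A polynomial bound is proved there for *Rule P*, which allows only guarded steps, when $1/\beta$ and $1/\pi^0$ are polynomial in $n$. The insistence on a common step is noted as a restriction of Rule P. One might expect to remove it at no cost, since every long step reduces the gap by a constant factor. We show that this is false.

Write $N(\epsilon)$ for the first $k$ with $f^k\le\epsilon f^0$, and let
$$\kappa=\max\left\{0,\ \frac{\log(1-\theta^*)}{\log(1-\bar\omega)}-1\right\}. \tag{4}$$
Our results, in exact arithmetic, are as follows.

(i) If $1/\beta$ and $1/\pi^0$ are polynomially bounded in $n$, every run of Rule G has $N(\epsilon)\le\mathrm{poly}(n)(\epsilon^{-\kappa}+\log(1/\epsilon))$ (Theorem 3.1).

(ii) If $\bar\omega<\theta^*(1-\bar\beta)$ and $0<\beta\le\bar\beta$, Algorithm G has $N(\epsilon)=\Omega(\epsilon^{-\kappa}/n)$ on problems with $n=O(\log^{32}(1/\epsilon))$ variables (Theorem 4.1). For constant $\beta$, the value $\pi^0$ may be any constant in $[\beta,1)$. For $\beta=1/n$ we may take $\pi^0=1/n$. In both cases the input size can be made polynomial in $n$ (Corollary 4.2).

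(iii) Suppose that $\beta\ge\beta^*$ for a constant $\beta^*>0$, and replace (3) by
$$\alpha_p=\alpha_d=\hat\alpha\,\max\left\{\theta\min\{1,\hat\alpha/\alpha^*\},\ \frac{\bar\theta(1-\theta^*)\beta^*}{4\sqrt n}\right\}. \tag{5}$$
Then $N(\epsilon)=O(1+n\log(1/(\epsilon\pi^0)))$ from every point of $S_{++}$ (Theorem 5.1).

For $\beta=1/n$ and polynomial $1/\pi^0$, statements (i) and (ii) give a sharp threshold: Algorithm G has an iteration bound polynomial in $n$ and $\log(1/\epsilon)$ if and only if $\bar\omega\ge\theta^*$. For the illustrative constants of [4], the exact exponent is $\kappa\approx76004$.

The lower bound comes from a mismatch between the two moves. Long steps can decrease $\pi$ geometrically while passing the test in (2). Guarded steps may then need on the order of $1/\pi$ iterations to undo the loss, up to factors polynomial in $n$ and $1/\beta$. The main work is to find one linear program on which the loss continues through many consecutive Newton steps.

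The closest earlier lower bound known to us is that of Todd and Ye [12]. They show that a class of long-step primal-dual algorithms can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Deza, Nematollahi and Terlaky [3] obtain nearly tight bounds for path following on Klee–Minty cubes with redundant constraints. Allamigeon, Benchimol, Gaubert and Joswig [1] prove a bound exponential in the dimension, but their data have exponential bit length. All these bounds are compatible with polynomiality in the input size $L$, whereas (ii) excludes it. The examples of Mascarenhas [7] for affine scaling and of Cartis [2] for a corrector method concern failure to converge in algorithms without the safeguard (3).

Our construction borrows two ideas. Repeating a constraint to give it weight is familiar from [3]. Fixing the problem gradually, consistently with the iterations already made, is the resisting oracle argument of Nemirovsky and Yudin [11].

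The examples are very large and finely tuned, so they say nothing about typical performance. Their initial points are well centered in the one-sided measure $\pi$ of [4], but do not lie on the central trajectory. We do not treat $\beta=0$, and for constant $\beta$ we leave the range $\theta^*(1-\beta)\le\bar\omega<\theta^*$ open. The exponent 32 has not been optimized. The Appendix shows that, for constant $\beta$ and $\pi^0$, the dimension of such examples must be at least of order $\log(1/\epsilon)$.

## 2. Notation

The following symbols are used in all later sections.

- $\lambda=1-\theta^*$, and $\sigma=\min\{1,\lambda/(1-\bar\omega)\}=(1-\bar\omega)^\kappa$.
- $\eta=\log(1/\epsilon)$, where $0<\epsilon<1$.
- $\beta^*>0$: a lower bound on the values of $\beta$.
- $\bar\pi=\lambda\beta^*\min\{\lambda,\alpha^*\}/4$.
- $w_j=x_jz_j/f$, $\ \psi_j=\min\{w_j,\bar\pi\}$, and $\psi=\min_j\psi_j=\min\{\pi,\bar\pi\}$.

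A superscript $k$ refers to the $k$th iterate. When a single step is considered, a superscript $+$ marks values after the step.

We quote two facts from Lemmas 3.1 and 3.3 of [4]. They hold at every point of $S_{++}$ for $0\le\beta<1$:
$$f^+=(1-\alpha(1-\beta))f\quad\text{if }\alpha_p=\alpha_d=\alpha<\hat\alpha, \tag{6}$$
$$\hat\alpha^2\ge\min\{1/4,\ 2\pi^2/n\},\quad\text{and hence}\quad\hat\alpha\ge\psi/\sqrt n. \tag{7}$$

## 3. An upper bound for Rule G

Throughout this section $\beta\in[\beta^*,\bar\beta]$, and $\beta$ may change between iterations.

**Theorem 3.1.** *Every sequence generated under Rule G from a point of $S_{++}$ satisfies*
$$N(\epsilon)\le2+\frac{2\eta}{\bar\omega}+\frac{n\alpha^*}{\bar\theta}\left(\frac{\eta}{(1-\bar\beta)\bar\pi^2}+\frac{8\,\epsilon^{-\kappa}}{\lambda\beta^*\psi^0}\right).$$

The proof uses the following one-step estimates.

**Lemma 3.2.** *Let $j$ be any index.*

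(i) *A long step gives $\psi_j^+\ge\sigma\psi_j$.*

(ii) *A common step $\alpha=\phi\hat\alpha$ with $0<\phi\le\theta^*$ gives*
$$\psi_j^+\ge\min\{\bar\pi,\ (1-\phi^2)\psi_j+\lambda\beta^*\alpha/2\}.$$

(iii) *A guarded step has length $\alpha\ge\bar\theta\psi^2/(n\alpha^*)$ and gives $\psi_j^+\ge\min\{\bar\pi,\ \psi_j+\lambda\beta^*\alpha/4\}$.*

*Proof:* In all cases $x^+\ge\lambda x$, $z^+\ge\lambda z$ and $f^+\le f$. If $w_j\ge\beta^*/2$, then $w_j^+\ge\lambda^2\beta^*/2\ge\bar\pi$, and the bounds on $\psi_j^+$ hold. So let $w_j<\beta^*/2$. By (1),
$$\Delta x_j/x_j+\Delta z_j/z_j=\beta/w_j-1>0 .$$
Thus one of $x_j,z_j$ does not decrease, and a long step gives $w_j^+\ge\lambda w_j/(1-\bar\omega)$. This proves (i).

For a common step,
$$x_j^+z_j^+/f=w_j+\alpha(\beta-w_j)+\alpha^2\Delta x_j\Delta z_j/f .$$
The right side is nonnegative at $\alpha=\hat\alpha$. Subtracting $\phi^2$ times that value, we get
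$$w_j^+\ge x_j^+z_j^+/f\ge(1-\phi^2)w_j+(1-\phi)\alpha(\beta-w_j),$$
which proves (ii).

A guarded step has $\phi\le\hat\alpha/\alpha^*$, so $\phi^2\psi_j\le\alpha\bar\pi/\alpha^*\le\lambda\beta^*\alpha/4$. With (ii) this gives the second claim of (iii). The first follows from (3), (7) and $\psi\le\alpha^*$. ∎

*Proof of Theorem 3.1:* We count the steps with $f^{k+1}>\epsilon f^0$. Their number is $N(\epsilon)-1$. If $K$ of them are long, then $(1-\bar\omega)^K>\epsilon$. Hence $K\le\eta/\bar\omega$ and $\sigma^{-K}\le\epsilon^{-\kappa}$. The other steps are guarded and do not decrease $\psi$. They are of three kinds.

First, suppose $\psi^k=\bar\pi$. By (6) and Lemma 3.2(iii), there are at most $n\alpha^*\eta/((1-\bar\beta)\bar\theta\bar\pi^2)$ such steps.

Second, suppose $\psi^k<\bar\pi=\psi^{k+1}$. Any two such steps are separated by a long step, so there are at most $K+1$.

Third, suppose $\psi^{k+1}<\bar\pi$. Put $\delta=\lambda\beta^*\bar\theta/(4n\alpha^*)$. Then $\psi^{k+1}\ge\psi^k(1+\delta\psi^k)$ and $\delta\psi^k\le1$, so
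$$1/\psi^{k+1}\le1/\psi^k-\delta/2 .$$
Let $K_k$ be the number of counted long steps still to come at iterate $k$. The positive quantity $\sigma^{-K_k}/\psi^k$ never increases, and it starts at no more than $\epsilon^{-\kappa}/\psi^0$. Each step of the third kind lowers it by at least $\delta/2$. So there are at most $2\epsilon^{-\kappa}/(\delta\psi^0)$ such steps. Adding the counts proves the theorem. ∎

## 4. A lower bound with the same exponent

Throughout this section we assume
$$\bar\omega<\theta^*(1-\bar\beta),$$
and we fix a constant $\gamma$ with $1\le\gamma<1/\bar\beta$. The constants in $O(\cdot)$, and the meaning of "large $T$", depend only on $\bar\beta,\bar\omega,\theta^*$ and $\gamma$, except that in Corollary 4.2 they may also depend on $\alpha^*$ and on a constant $\beta$.

**Theorem 4.1.** *Let $T$ be a large integer, $\epsilon=(1-\bar\omega)^{T+1}$, $n\ge T^{32}$ and $0<\beta\le\bar\beta$. Put*
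$$M=\frac{\alpha^*\epsilon^{-\kappa}}{540\,\gamma n}.$$
*There are a linear program with $n$ variables and a point of $S_{++}$ with $\pi^0=\gamma\beta$ from which Algorithm G behaves as follows.*

(i) *The first $T$ steps are long steps, with $\alpha_p,\alpha_d<1$.*

(ii) *In the next $\lfloor M\rfloor$ iterations, no pair $(\alpha_p,\alpha_d)$ satisfies (2).*

(iii) *$N(\epsilon)\ge M$.*

By (ii), searching over all admissible step lengths does not shorten the slow phase.

**Corollary 4.2.** *Let $n=T^{32}$, and let $\beta$ be either a constant in $(0,\bar\beta]$ or $1/n$. Then (i)–(iii) hold for a rational problem and a rational initial point of size polynomial in $n$, with $\pi^0=(1+o(1))\gamma\beta$. On these problems $\eta=O(n^{1/32})$ and $N(\epsilon)\ge2^{\Omega(n^{1/32})}$.*

The problems will have $c=0$, so that $z\in\operatorname{range}A^T$. Put $s=z/(\beta f)$, and let $(\xi,\zeta)$ be the unique solution of
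$$s_j\xi_j+x_j\zeta_j=1\quad(1\le j\le n),\qquad \xi\in\ker A,\qquad \zeta\in\operatorname{range}A^T. \tag{8}$$
Substitution in (1), and the orthogonality of $\xi$ to $z$ and $\zeta$, give
$$\Delta x=\xi,\qquad \Delta z=\beta f\zeta-z,\qquad f^+=(1-\alpha_d(1-\beta))f \tag{9}$$
for arbitrary $\alpha_p$ and $\alpha_d$.

We first identify points that Rule G is slow to leave.

**Lemma 4.3.** *Let $c=0$, $(x,y,z)\in S_{++}$, $0<\tau\le\pi$ and $3\tau<\beta\bar\omega$. Suppose that $f\zeta_i/z_i\le-1/\tau$ for some $i$, and put $M'=\alpha^*\beta/(540n\tau)$. Then no pair satisfies (2) in the next $\lfloor M'\rfloor$ iterations of Algorithm G. At their end the gap is at least $\exp(-1/(5\sqrt n))$ times its present value.*

*Proof:* Let $\|d\|_*^2=\sum_jx_jd_j^2/z_j$. By (8),
$$\sum_jd_j(1-x_j\zeta_j)/z_j=0\quad\text{for all }d\in\operatorname{range}A^T. \tag{10}$$
Thus $\zeta$ is an orthogonal projection of $X^{-1}e$ in this norm, and
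$$\|\zeta\|_*,\ \|X^{-1}e-\zeta\|_*\le\|X^{-1}e\|_*\le\sqrt{\frac n{\tau f}},\qquad \frac{|d_j|}{z_j}\le\frac{\|d\|_*}{\sqrt{\tau f}}\ \text{ for all } d. \tag{11}$$

Put $\delta=1/(10\sqrt n)$. Let $\mathcal B$ consist of the points $(x',y',z')\in S_{++}$ with $|\log(x_j'/x_j)|\le\delta$ and $|\log(z_j'/z_j)|\le\delta$ for all $j$. Take such a point and let $d=\zeta'-\zeta$. Applying (10) at both points gives
$$\sum_j\frac{x_j'}{z_j'}d_j^2=\sum_jd_j\left[\left(\frac1{z_j'}-\frac1{z_j}\right)-\left(\frac{x_j'}{z_j'}-\frac{x_j}{z_j}\right)\zeta_j\right].$$
By the Cauchy–Schwarz inequality and (11),
$$\|d\|_*\le\exp(2\delta)\bigl(\exp(\delta)+\exp(2\delta)-2\bigr)\|X^{-1}e\|_*\le5\delta\sqrt{n/(\tau f)} .$$
Hence $f|d_i|/z_i\le1/(2\tau)$, and
$$f'\zeta_i'/z_i'\le-\exp(-3\delta)/(2\tau)\le-1/(3\tau).$$
By (9), $\hat\alpha_d\le3\tau/\beta<\bar\omega$ throughout $\mathcal B$, and (2) cannot hold there. The step is therefore guarded, with length at most $9\tau^2/(\alpha^*\beta^2)$.

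On $\mathcal B$ we have $\pi'\ge\exp(-4\delta)\tau\ge\tau/2$. Also
$$\Delta x_j'/x_j'=\beta f'(1/x_j'-\zeta_j')/z_j',\qquad \Delta z_j'/z_j'=\beta f'\zeta_j'/z_j'-1 .$$
By (11) at the primed point, both have absolute value at most $3\beta\sqrt n/\tau$. So one step changes each coordinate by a relative amount at most $27\sqrt n\,\tau/(\alpha^*\beta)=\delta/(2M')$. We may assume $M'\ge1$, and then its logarithm changes by at most $\delta/M'$. The iterates thus remain in $\mathcal B$ for $\lfloor M'\rfloor$ steps, and $f'\ge\exp(-2\delta)f$ on $\mathcal B$. ∎

We now lead the algorithm to such a point, with $\tau$ exponentially small. Define
$$\rho=(1-\bar\omega)(1-T^{-2}),\qquad a=\frac{1-\rho}{1-\beta},\qquad \nu=\frac{\theta^*}a-1,$$
$$t_k=\gamma(\lambda/\rho)^k,\qquad h_k=1000(k+1)^2,\qquad Q=T^{12}.$$
Here $a$ will be the dual step length and $\rho$ the ratio of successive gaps. For large $T$ we have $\rho\ge\lambda+\theta^*\bar\beta$. Consequently
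$$\bar\omega\le1-\rho\le a\le\theta^*,\qquad 0\le\nu\le1/\bar\omega,\qquad \lambda/\rho\le\lambda/(\lambda+\theta^*\bar\beta)<1. \tag{12}$$

**Lemma 4.4.** *There are positive integers $m_0,\dots,m_T$ with $\sum_km_kh_k=O(T^7)$ such that the sums $S_k=\sum_{i>k}m_i(1+\nu t_kh_i)$ satisfy*
$$S_k\le(k+1)m_k,\qquad \nu t_kS_k\le m_k/1000 .$$

*Proof:* By (12) there are integer constants $C\ge1$ and $k_0$ such that $\nu t_kh_k\le C$ for all $k$, and $\nu t_kh_k\le1$ for $k\ge k_0$. Set
$$\ell_k=\left\lceil\left(\frac{T+1}{k+1}\right)^7\right\rceil,\qquad m_k=C^{2\max\{k_0-k,\,0\}}\ell_k .$$
Then $\sum_km_kh_k=O(T^7)$, and
$$\sum_{i>k}\frac{\ell_ih_i}{\ell_kh_k}\le2\sum_{i>k}\left(\frac{k+1}{i+1}\right)^5\le\frac{k+1}2 .$$
Since $S_k\le(1+\nu t_kh_k)\sum_{i>k}m_ih_i/h_k$, we get $S_k\le(k+1)m_k$ for $k\ge k_0$, and $S_k\le(k+1)m_k/C$ for $k<k_0$. The second inequality follows in both cases from $k+1\le h_k/1000$. ∎

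For $0\le k\le T$ choose mutually disjoint index sets $E_k,F_k,B_k$ with
$$|E_k|=|F_k|=Q^2m_k,\qquad |B_k|=m_k .$$
Put $W_k=\bigcup_{i\ge k}(E_i\cup F_i\cup B_i)$, with $W_{T+1}=\emptyset$, and $B_{<k}=\bigcup_{i<k}B_i$.

Let $z^0=e$. Let $x_j^0=1$ on each $E_k\cup B_k$ and $x_j^0=h_k$ on $F_k$. These entries sum to $O(T^{31})$, so $|W_0|<n$. Give the remaining entries of $x^0$ the common value that makes $f^0=1/(\gamma\beta)$. This value is at least 1 for large $T$, because $\gamma\bar\beta<1$ and $n\ge T^{32}$. Thus
$$\pi^0=\gamma\beta,\qquad s^0=\gamma e .$$

The plan is as follows. At iteration $k$, the dual slacks in $W_k$ have had identical histories. A vector $r^k$ supported on $W_k$ with zero sum is therefore orthogonal to all earlier dual directions. It can be added to $\ker A$ without changing the earlier iterations. We choose it so that $B_k$ makes the primal step very short, while $W_{k+1}$ blocks the dual step and loses another factor $\lambda$. The sets $E_k$ and $F_k$ supply the freedom to meet two orthogonality conditions. In later iterations $B_k$ absorbs the effect of the new constraint $(r^k)^Tz=0$.

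**Lemma 4.5.** *For large $T$ there are vectors $x^k>0$, $s^k>0$, $\xi^k,\zeta^k,r^k$ $(0\le k\le T)$, with $x^0,s^0$ as above, that are constant on each of the sets $E_i,F_i,B_i$ and have the following properties.*

(a) *$s_j^k\xi_j^k+x_j^k\zeta_j^k=1$ for all $j$, and $\xi^k\in\operatorname{span}\{r^0,\dots,r^k\}$. Also $(r^k)^Te=0$, and $(r^i)^T\zeta^k=0$ for $i\le k$.*

(b) *$r^k$ vanishes outside $W_k$, and*
$$0.49\le r_j^k\le0.51\ \text{ on }E_k,\qquad |r_j^k|\le9(k+1)\ \text{ on }F_k,\qquad 0\le r_j^k\le2(1+\nu t_kx_j^0)\ \text{ on }W_{k+1}.$$
*On $B_k$, its value lies in $[-Q,-Q/5]$ if $k<T$, and in $[Q/5,2Q]$ if $k=T$.*

(c) *For $k<T$, we have $\zeta_j^k=-\nu t_k$ on $W_{k+1}$, $\ \zeta_j^k\ge Q/5$ on $B_{<k+1}$, and $0\le\zeta_j^k\le2$ elsewhere. Moreover $\zeta_j^T\le-Q/5$ on $B_T$.*

(d) *For $k<T$,*
$$s^{k+1}=\bigl((1-a)s^k+a\zeta^k\bigr)/\rho,\qquad x^{k+1}=x^k+\alpha_p\xi^k,$$
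*where $\alpha_p=\theta^*\max\{\alpha:x^k+\alpha\xi^k\ge0\}\le5\theta^*t_k/Q$. The ratio $x_j^{k+1}/x_j^k$ lies in $[\lambda,1]$ on $B_k$, and within $T^{-2}$ of 1 elsewhere.*

*Proof:* Suppose that stages $0,\dots,k-1$ are complete, and write $x=x^k$, $s=s^k$. From (c), (d) and (12) at those stages,
$$0.99\lambda\le x_j\le1.01\ \text{ on }B_{<k},\qquad 0.99\le x_j/x_j^0\le1.01\ \text{ elsewhere}, \tag{13}$$
$$s\ge t_ke,\qquad s_j=t_k\ \text{ on }W_k, \tag{14}$$
$$s_j\ge\bar\omega Q/5\ \text{ on }B_{<k},\qquad s_j\le\gamma+2k/\lambda\ \text{ elsewhere}. \tag{15}$$
Here we used $1-a-a\nu=\lambda$ and $\lambda\le1-a\le\rho$. The constants in (a)–(d) are explicit, so the $O(\cdot)$ constants below do not depend on $k$.

*Step 1: the earlier constraints.* Let $(U,V)$ range over the rectangle
$$0\le U\le9(k+1),\qquad Q/4\le|V|\le Q,$$
where $V>0$ if $k<T$ and $V<0$ if $k=T$. Define $\zeta$ on $W_k$ by
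$$x_j\zeta_j=\tfrac12\ \text{ on }E_k,\qquad x_j\zeta_j=U\ \text{ on }F_k,\qquad x_j\zeta_j=V\ \text{ on }B_k,\qquad \zeta_j=-\nu t_k\ \text{ on }W_{k+1}.$$
Outside $W_k$ put $\zeta_j=(1-s_jg_j)/x_j$, where $g=\sum_{i<k}\mu_ir^i$ is to be determined. For $k=0$ we have $g=0$. For $k>0$, the conditions $(r^i)^T\zeta=0$ for $i<k$ form a linear system $H\mu=q$, with
$$H_{il}=\sum_{j\notin W_k}\frac{s_j}{x_j}r_j^ir_j^l,\qquad q_i=\sum_{j\notin W_k}\frac{r_j^i}{x_j}+\sum_{j\in W_k}r_j^i\zeta_j .$$

By (b), $r_j^i=O(x_j^0)$ unless $j\in B_i$. Pick one index $j_l\in B_l$ for each $l<k$. The matrix $(r^i_{j_l})_{i,l<k}$ has diagonal entries of absolute value at least $Q/5$, and its other entries are $O(1)$. Its least singular value is therefore at least $Q/5-O(T)\ge Q/6$. Keeping only these indices in the sum defining $H$, we see from (13) and (15) that the least eigenvalue of $H$ is at least $\bar\omega(Q/6)^3$.

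In $q_i$, each index of $E_l\cup F_l$ contributes $O(h_l)$ and each index of $B_l$ contributes $O(Q)$. So $q_i=O(Q^2T^7)$ by Lemma 4.4. It follows that $\mu$ is a well-defined continuous function of $(U,V)$, with
$$\|\mu\|_1=O(T^8/Q)=O(T^{-4}).$$
Hence $g_j=O(T^8)$ on $B_{<k}$ and $g_j=O(T^{-2})$ elsewhere. By (15), for large $T$,
$$|s_jg_j|\le0.01\qquad(j\notin B_{<k}). \tag{16}$$

*Step 2: the new constraint.* Define
$$r_j^k=1-x_j\zeta_j-t_kg_j\ \text{ on }W_k,\qquad r_j^k=0\ \text{ elsewhere},\qquad \xi=g+r^k/t_k .$$
Then $s_j\xi_j+x_j\zeta_j=1$ for all $j$. Property (b) follows from (13), (14) and (16). It implies
$$0\le\sum_{j\in W_{i+1}}r_j^i\le6Q^2S_i\qquad(i\le k). \tag{17}$$

Write $r_E,x_E$, and so on, for the values of $r^k$ and $x$ on $E_k,F_k,B_k$. Put $\Sigma=\sum_{j\in W_{k+1}}r_j^k/(Q^2m_k)$. By (17) and Lemma 4.4, $0\le\Sigma\le6(k+1)$ and $\nu t_k\Sigma\le0.006$. To complete (a), we need a common zero of
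$$\Phi_1=\frac{(r^k)^Te}{Q^2m_k}=r_E+r_F+\frac{r_B}{Q^2}+\Sigma,$$
$$\Phi_2=\frac{(r^k)^T\zeta}{Q^2m_k}=\frac{r_E}{2x_E}+\frac{r_FU}{x_F}-\nu t_k\Sigma+\frac{r_BV}{Q^2x_B}.$$

When $U=0$, we have $\Phi_1\ge1.48-2/Q>0$. When $U=9(k+1)$, we have $\Phi_1\le1.52+2/Q-3(k+1)<0$.

The first term of $\Phi_2$ lies in $[0.24,0.26]$, and the second has absolute value at most $81/990$. So the first three terms sum to a number in $[0.14,0.35]$. The last term equals $-(V/Q)^2/x_B+O(1/Q)$. It is at least $-0.07$ when $|V|=Q/4$, and at most $-0.9$ when $|V|=Q$.

The Poincaré–Miranda theorem [6] says that two continuous functions on a rectangle have a common zero if the first has opposite signs on one pair of opposite sides and the second has opposite signs on the other pair. We fix $(U,V)$ at such a zero and set $\xi^k=\xi$, $\zeta^k=\zeta$. This gives (a).

*Step 3: the dual direction.* On $W_k$, property (c) follows from the definition of $\zeta$ and (13). This finishes the proof if $k=T$, so let $k<T$. By (13) and (16),
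$$0.98\le x_j^0\zeta_j\le1.03\qquad(j\notin W_k\cup B_{<k}).$$

We treat the sets $B_i$ in the order $i=k-1,\dots,0$. When we reach $B_i$, we know that $\zeta\ge0$ on $W_{i+1}\setminus W_{k+1}$. Also $r^i\ge0$ on $W_{i+1}$, and $\zeta_j\ge-\nu t_i$ on $W_{k+1}$. The equation $(r^i)^T\zeta=0$, with (b), (17) and Lemma 4.4, gives
$$\frac{-r_j^i\zeta_j}{Q^2}\ \ge\ 0.49\cdot0.98-\frac{9(i+1)\cdot1.03}{h_i}-\frac{6\nu t_iS_i}{m_i}\ \ge\ 0.4\qquad(j\in B_i).$$
Since $-Q\le r_j^i<0$, we obtain $\zeta_j\ge0.4Q$. This proves (c).

*Step 4: the primal step.* On $W_k$ we have $\xi_j/x_j=(1/x_j-\zeta_j)/t_k$. This is at most $-Q/(5t_k)$ on $B_k$. Hence $\alpha_p\le5\theta^*t_k/Q$, and $x_j^{k+1}/x_j\in[\lambda,1]$ on $B_k$. On the rest of $W_k$ we get $\alpha_p\xi_j/x_j=O(1/Q)$. Outside $W_k$ we have $\xi_j=g_j$, so $\alpha_p\xi_j/x_j=O(T^8/Q)$. Both are at most $T^{-2}$ in absolute value for large $T$. This proves (d). ∎

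*Proof of Theorem 4.1:* Let $R$ be the matrix with rows $(r^0)^T,\dots,(r^T)^T$. Choose $A$ of full row rank with $\ker A=\operatorname{range}R^T$, and put $b=Ax^0$ and $c=0$. Since $Re=0$, there is $y^0$ with $A^Ty^0+z^0=0$. Thus $(x^0,y^0,z^0)\in S_{++}$.

If $i>k$, then $\zeta^k$ is constant on the support of $r^i$, and $(r^i)^Te=0$. Together with (a), this shows that $R\zeta^k=0$. Hence $(\xi^k,\zeta^k)$ solves (8) at $(x^k,s^k)$.

Suppose that Algorithm G has reached $(x^k,s^k)$ with $k<T$. By (9), $\Delta z_j/z_j=\zeta_j^k/s_j^k-1$. By (c) and (14), this equals $-\theta^*/a\le-1$ on the nonempty set $W_{k+1}$, and is at least $-1$ elsewhere. So $\theta^*\hat\alpha_d=a$, and the trial step multiplies the gap by $1-a(1-\beta)=\rho<1-\bar\omega$. The step is accepted, and by (d) it leads to $(x^{k+1},s^{k+1})$. This proves (i).

At iteration $T$ put $\tau=\lambda\beta t_T/2$. Since $w_j=\beta x_js_j$, (13) and (14) give $\pi\ge1.98\tau$. For $i\in B_T$ and large $T$,
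$$\frac{f\zeta_i}{z_i}=\frac{\zeta_i}{\beta t_T}\le-\frac{\lambda Q}{10\tau}\le-\frac2\tau,\qquad 3\tau<\beta\bar\omega .$$
So Lemma 4.3 applies. Since $\rho^T\ge(1-1/T)(1-\bar\omega)^T$ and $(1-\bar\omega)^\kappa=\lambda/(1-\bar\omega)$, we have
$$\frac1{t_T}\ge\frac{(1-\bar\omega)^{-\kappa T}}{2\gamma}\ge\frac{\lambda\epsilon^{-\kappa}}{2\gamma},\qquad M'=\frac{\alpha^*}{270n\lambda t_T}\ge M .$$
This proves (ii). After $T+\lfloor M'\rfloor$ iterations, the ratio of the gap to its initial value is at least
$$\exp(-1/(5\sqrt n))\,(1-1/T)(1-\bar\omega)^T>\epsilon$$
for large $T$. This proves (iii). ∎

*Proof of Corollary 4.2:* In terms of $R$, the solution of (1) is
$$\Delta x=R^T(RX^{-1}ZR^T)^{-1}R(\beta fX^{-1}e-z),\qquad \Delta z=\beta fX^{-1}e-z-X^{-1}Z\Delta x,$$
and $\zeta=(z+\Delta z)/(\beta f)$. The entries of $R$ are $O(Q)$, and its least singular value is at least $Q/6$, as in Step 1.

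For $k\le T$ we have $x_j^k\ge0.99\lambda$, $z_j^k\ge\lambda^T$ and $x_j^kz_j^k\le nf^0\le n^2$. So all coordinates lie between $2^{-O(T)}$ and $2^{O(T)}$. For $k<T$, the numbers
$$1/\hat\alpha_p=\max_j(-\Delta x_j/x_j),\qquad 1/\hat\alpha_d=\max_j(-\Delta z_j/z_j)$$
are at least 1. It follows that $\zeta$ (for $k\le T$) and the trial point (for $k<T$) are Lipschitz functions of $(R,x,z)$, with constant $2^{O(T)}$, on balls of radius $2^{-O(T)}$ about $(R,x^k,z^k)$.

Round $x^0$ and $R$ to multiples of $2^{-C'T^2}$, and adjust one entry in each row of $R$ to keep $Re=0$. If the integer constant $C'$ is large enough, the first $T$ trial points and the final vector $\zeta$ move by at most $2^{-T^2}$. The acceptance tests, the bounds $\alpha_p,\alpha_d<1$, the hypotheses of Lemma 4.3 and the final gap inequality all held with margins at least $2^{-O(T)}$. They therefore still hold. Gaussian elimination gives $A$, $b$ and $y^0$ of polynomial size. Since $\kappa>0$, we have $M=2^{\Omega(T)}$. ∎

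*Remark.* The choice $c=0$ is only a convenience. In the slow phase $\Delta x_i>0$ and $z^T\Delta x=0$, so $\hat\alpha_p$ is finite there too. Each of the finitely many tests made by Algorithm G is decided by a strict inequality between continuous functions. Hence (iii) survives every sufficiently small perturbation of $A,x^0,y^0,z^0$, with $b$ and $c$ determined by feasibility.

## 5. Polynomial-time convergence with a modified safeguard

We again allow any $\beta\in[\beta^*,\bar\beta]$ at each iteration.

**Theorem 5.1.** *Suppose that every step satisfies (2) or (5). Then, from any point of $S_{++}$,*
$$N(\epsilon)\le2+\frac{2\eta}{\bar\omega}+\frac{4n}{\bar\theta\lambda\beta^*}\left(\frac\eta{(1-\bar\beta)\bar\pi}+\frac{8\,(\kappa\eta+\log(1/\pi^0))}{\lambda\beta^*}\right).$$

If the parameters are constants, and $\eta$ and $\log(1/\pi^0)$ are $O(L)$, this is $O(nL)$. Thus the iteration bound of Rule P can be had together with the long steps of Rule G, and still without a neighborhood or a line search.

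*Proof:* Consider a step $\alpha=\phi\hat\alpha$ given by (5). Then $\phi\le\theta^*$. We claim that $\phi^2\psi\le\lambda\beta^*\alpha/4$. If the first term attains the maximum in (5), this was shown in Lemma 3.2. Otherwise (7) gives
$$\phi^2\psi=\phi\alpha\psi/\hat\alpha\le\phi\alpha\sqrt n\le\lambda\beta^*\alpha/4 .$$
By (5) and (7), we also have $\alpha\ge\bar\theta\lambda\beta^*\psi/(4n)$. Lemma 3.2(ii) now yields
$$\psi^+\ge\min\{\bar\pi,(1+\delta)\psi\},\qquad \delta=\bar\theta(\lambda\beta^*)^2/(16n).$$

Classify the steps as in the proof of Theorem 3.1. There are $K\le\eta/\bar\omega$ long steps, and at most $K+1$ steps of the second kind. By (6), at most $4n\eta/((1-\bar\beta)\bar\theta\lambda\beta^*\bar\pi)$ steps are of the first kind.

The nonnegative quantity $\log(\bar\pi/\psi)$ starts at no more than $\log(1/\pi^0)$. Only long steps increase it, and they do so by at most $K\log(1/\sigma)\le\kappa\eta$ in total. Each step of the third kind decreases it by at least $\delta/2$. Adding the counts proves the theorem. ∎

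## Appendix. Why the dimension has to grow

**Proposition A.1.** *Let $\beta=\beta^*>0$ and the other parameters of Algorithm G be constants. Then $\pi^k\ge2^{-O(n)}\pi^0$ for all $k$, and $N(\epsilon)\le1+2^{O(n)}\eta/(\pi^0)^2$.*

In particular, for constant $\beta$ and $\pi^0$, a lower bound that is a positive power of $1/\epsilon$ requires $n=\Omega(\log(1/\epsilon))$.

*Proof:* Put $\Lambda=\lambda^{-(n+1)}$. Suppose that $\delta=\psi^k=\min_{l\le k}\psi^l$ is less than $\psi^0/\Lambda$. By Lemma 3.2, no $\psi_j$ decreases in a guarded step, and a long step multiplies it by at least $\lambda$. So at least $n+1$ long steps precede iterate $k$. Before and after each of the last $n+1$ of them, $\delta\le\pi\le\Lambda\delta<\bar\pi$.

Fix one of these steps, and put $p_j=\Delta x_j/x_j$ and $q_j=\Delta z_j/z_j$. The argument is symmetric, so assume $\alpha_p\le\alpha_d$. From (1),
$$\sum_jw_j(p_j^2+q_j^2)=\sum_j\frac{(\beta-w_j)^2}{w_j}\le\frac{2n}\delta,\qquad \frac{f^+}f=1+\frac1n\sum_jw_j(\alpha_pp_j+\alpha_dq_j). \tag{18}$$
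By (2) and the Cauchy–Schwarz inequality, $\alpha_d=\Omega(\sqrt\delta)$.

An index $i$ with $w_i^+=\pi^+<\bar\pi$ has $w_i<\beta/2$, and hence $\max\{p_i,q_i\}\ge\beta/(4w_i)$. Therefore $\Lambda\delta\ge w_i^+\ge\lambda\beta\alpha_p/4$, and $\alpha_p=O(\Lambda\delta)$.

Now let $j$ attain the primal ratio test, so that $p_j=-\theta^*/\alpha_p$. By (18), $w_j=O(n\Lambda^2\delta)$. If $w_j\ge\beta/2$, then $w_j^+\ge\bar\pi$. Otherwise $q_j\ge\beta/(2w_j)$ and $w_j^+\ge\lambda\beta\alpha_d/2$. In both cases $\psi_j^+=\Omega(\sqrt\delta)$.

Some index $j$ plays this role in two of the $n+1$ steps. Between them $\psi_j$ falls by at most a factor $\Lambda$. Hence $\sqrt\delta/\Lambda=O(n\Lambda^2\delta)$, that is, $\delta=\Omega(n^{-2}\Lambda^{-6})$. This proves the first claim. The second follows from (2), (6) and Lemma 3.2(iii). ∎
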